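\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\leA}{\le_A}
\newcommand{\leG}{\le_G}
\newcommand{\BQP}{\mathrm{BQP}}
\newcommand{\SSP}{\mathrm{SSP}}
\newcommand{\DCP}{\mathrm{DCP}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\CUB}{\mathrm{CUB}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\POP}{\mathrm{POP}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\KP}{\mathrm{KP}}
\newcommand{\EKP}{\mathrm{EKP}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\ATSP}{\mathrm{ATSP}}

\title[The order of affine reducibility]{The order of affine reducibility between\\
classical families of combinatorial polytopes}
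\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An affine reduction represents the polytopes of one family as faces of
polytopes of another, with polynomial growth of the number of coordinates.
Maksimenko proved that Boolean quadratic, stable set and double covering
polytopes form a strictly increasing chain in this order. The chain lies below
the polytopes of six problems: cubic subgraph, 3-satisfiability, partial
ordering, knapsack, set covering and traveling salesman. He left the
classification of the upper families open. We decide reducibility for every
ordered pair of all these families. The six families form five classes, and all
lie strictly above the double covering polytopes. The order is not linear: for
example, the 3-satisfiability family is incomparable with the knapsack family
and with the cubic subgraph family. Moreover, the order on these families stays
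the same if a reduction is only required to reproduce the graph of each face.
The main tool is a rigidity theorem: a 0/1-polytope whose graph is the Johnson
graph $J(n,k)$, $2\le k\le n-2$, is affinely equivalent to the hypersimplex.
\end{abstract}

\maketitle

\section{Introduction}

In 1978, Papadimitriou~\cite{Pap} proved that it is NP-complete to recognize
nonadjacent vertices of traveling salesman polytopes. Matsui~\cite{Mat} later
did the same for knapsack and set covering polytopes. Yet the graph of a Boolean
quadratic polytope is complete~\cite{Pad}. So NP-hard problems can have very
different polytopes, and one would like to know which of these polytopes contain
which others.

Maksimenko~\cite{M16} studied this question by means of \emph{affine reduction}.
One writes $P\propto_A Q$ if each polytope of the family $P$ is affinely
equivalent to a face of an at most polynomially larger polytope of the family
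$Q$. For Boolean quadratic, stable set and double covering polytopes he obtained
\begin{equation}\label{eq:old}
 \BQP\propto_A\SSP\propto_A\DCP,\qquad
 \SSP\not\propto_A\BQP,\qquad \DCP\not\propto_A\SSP .
\end{equation}
He placed cut, quadratic linear ordering and quadratic assignment polytopes in
the class of $\BQP$, and set packing, set partition and 3-assignment polytopes
in the class of $\SSP$. By~\cite{M14}, $\DCP$ is reduced to six more families:
cubic subgraph ($\CUB$), 3-satisfiability ($\SAT_3$), partial ordering ($\POP$),
knapsack ($\KP$), set covering ($\COV$) and traveling salesman ($\TSP$)
polytopes. The last section of~\cite{M16} leaves open how $\DCP$ and these six
families are divided into classes.

Several pieces of the answer are known. Fiorini~\cite{Fio} characterized the
faces of partial ordering polytopes and separated the $k$-satisfiability
families $\SAT_k$ from each other. Billera and Sarangarajan~\cite{BS} realized
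every 0/1-polytope as a face of a traveling salesman polytope, and a counting
argument shows that this cannot be done with polynomially many cities
(see~\cite{BS,M16}). For satisfiability polytopes, a number of cities polynomial
in the length of the formula suffices~\cite{M11}. The last relation
in~\eqref{eq:old} was refined in~\cite{M17}: apart from segments, no member of
Matsui's subfamily of $\DCP$ is a face of a stable set polytope.

In this paper we complete the classification. We show that the affine reductions
between these families are exactly those implied by the diagram
\begin{equation}\label{eq:diagram}
\setlength{\arraycolsep}{1pt}
\begin{array}{ccccccccccccc}
 &&\SAT_3&\to&\SAT_4&\to&\cdots&\to&\SAT&\to&\TSP&\to&\COV\\
 &&\uparrow&&\uparrow&&&&&&\uparrow&&\\
 \BQP\to\SSP\to\DCP&\to&\EC_2&\to&\EC_3&\to&\cdots&\to&\EKP&\to&\KP&&
\end{array}
\end{equation}
in which $\CUB$ is equivalent to $\EC_3$ and $\POP$ to $\SAT_3$. Here $\EC_k$
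consists of the polytopes of exact $k$-fold coverings, and $\EKP$ of the
equality knapsack polytopes. Polytopes are measured by the number of
coordinates, except that for the general satisfiability family $\SAT$ the
clauses are counted too. If the rows of a set covering problem are counted in
the same way, that family moves from the top of the diagram to the class of
$\SAT$.

We prove all the separations, including those in~\eqref{eq:old} and those of
Fiorini, in a stronger form: they are already visible in the \emph{graphs} of
faces. The main step is Theorem~\ref{th:rigid}, by which a hypersimplex other
than a simplex is determined by its graph among all 0/1-polytopes. The closest
result we know is that of Pineda-Villavicencio and Schr\"oter~\cite{PS}, who
showed that the graph of a matroid polytope determines its combinatorial type
among matroid polytopes.

Section~\ref{sec:def} contains the definitions and the main theorem.
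Section~\ref{sec:hyp} proves the rigidity of hypersimplices.
Sections~\ref{sec:ec}--\ref{sec:tsp} take the families in turn, and
Section~\ref{sec:res} assembles the proof of the main theorem.

\section{Affine reducibility and graphs of faces}\label{sec:def}

All polytopes in our families are nonempty 0/1-polytopes, and we identify a
polytope with its vertex set. A polytope counts as a face of itself. We write
$p\leA q$ if $p$ is affinely equivalent to a face of $q$, and $p\leG q$ if the
graph of $p$ is isomorphic to the graph of a face of $q$. The \emph{weight}
$|x|$ of a 0/1-vector is its number of ones.

In the following list $x$ ranges over 0/1-vectors, $B$ is a 0/1-matrix, and the
vector $a$ and the number $b$ are nonnegative and integral.
\begin{itemize}
\item $\BQP$: the polytopes $\{(x_ix_j)_{i\le j}\mid x\in\{0,1\}^n\}$.
\item $\SSP$: the polytopes $\{x\mid x_i+x_j\le1\text{ for all edges }ij\}$ of
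 graphs.
\item $\EC_k$, $k\ge2$: the polytopes $\{x\mid Bx=k\mathbf 1\}$. The family
 $\DCP$ is the part of $\EC_2$ in which each row of $B$ has exactly four ones.
\item $\CUB$: for each $m$, the characteristic vectors of the edge sets in $K_m$
 with all degrees equal to $0$ or $3$ (the empty set included).
\item $\SAT$: the sets of satisfying assignments of formulas in conjunctive
 normal form. In $\SAT_k$, $k\ge3$, each clause has at most $k$ literals.
\item $\POP$: for each $m$, the characteristic vectors of the strict partial
 orders on $[m]=\{1,\dots,m\}$.
\item $\COV$: the polytopes $\{x\mid Bx\ge\mathbf 1\}$.
\item $\KP$ and $\EKP$: the polytopes $\{x\mid a\cdot x\le b\}$ and
 $\{x\mid a\cdot x=b\}$.
\item $\TSP$: for each $m$, the characteristic vectors of the tours on $m$
 cities. Either the symmetric or the asymmetric version may be taken throughout.
\end{itemize}

The \emph{size} of a polytope is its number of coordinates. This is the
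dimension that is estimated in the proofs of~\cite{M16}, and it is named
explicitly in~\cite{M17}. For $\SAT$ (but not for $\SAT_k$) we add the number of
clauses to the size. We write $\COV'$ for the set covering polytopes with the
number of rows added to the size.

\begin{definition}
Let $P$ and $Q$ be families of polytopes. We write $P\propto_A Q$ if each
$p\in P$ satisfies $p\leA q$ for some $q\in Q$ of size polynomial in the size of
$p$. We write $P\propto_G Q$ if each face $F$ of each $p\in P$ satisfies
$F\leG q$ for some $q\in Q$ of size polynomial in the size of $p$. Two families
are \emph{equivalent} if $P\propto_A Q\propto_A P$.
\end{definition}

Both relations are transitive, and $P\propto_A Q$ implies $P\propto_G Q$. The
reduction defined by combinatorial equivalence to a face lies between the two.

Diagram~\eqref{eq:diagram} is understood to contain the arrows
$\EC_k\to\EC_{k+1}$, $\EC_k\to\SAT_{k+1}$ and $\EC_k\to\EKP$ for all $k\ge2$,
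and the arrows $\SAT_k\to\SAT_{k+1}$ and $\SAT_k\to\SAT$ for all $k\ge3$.

\begin{theorem}[Main theorem]\label{th:main}
The families $\CUB$, $\POP$ and $\COV'$ are equivalent to $\EC_3$, $\SAT_3$ and
$\SAT$, respectively. For distinct families $P,Q$ in~\eqref{eq:diagram}, the
following are equivalent:
\begin{enumerate}
\item there is a directed path from $P$ to $Q$;
\item $P\propto_A Q$;
\item $P\propto_G Q$.
\end{enumerate}
If these conditions fail and $Q\notin\{\SAT,\TSP\}$, then some member of $P$ has
a face $F$ such that $F\leG q$ holds for no $q\in Q$, of any size.
\end{theorem}

The two exceptions are necessary, since every 0/1-polytope occurs as a face in
$\SAT$ and in $\TSP$.

We use three standard facts. A $d$-dimensional 0/1-polytope is affinely
equivalent to a subset of $\{0,1\}^d$ (see~\cite{Zie}). Hence it has at most
$2^d$ vertices, and its 2-faces are triangles or parallelograms. If $E$ is a face
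of $X$ and $X'\subseteq X$, then $E\cap X'$ is a face of $X'$ or is empty.
Finally, a vertex that does not maximize a linear function has a neighbor with a
larger value.

\begin{definition}
A \emph{substitution} is a map $\sigma\colon\R^n\to\R^N$ each coordinate of which
is $0$, $1$, $x_i$ or $1-x_i$ for some $i$.
\end{definition}

\section{Hypersimplices}\label{sec:hyp}

Let $2\le k\le n-2$. The \emph{hypersimplex} is
\[
 H(n,k)=\{x\in\{0,1\}^n \mid |x|=k\}.
\]
We regard its vertices as $k$-subsets of $[n]$. Its graph is the Johnson graph
$J(n,k)$, in which $u$ and $v$ are adjacent when $|u\cap v|=k-1$. If
$|u\cap v|=k-2$, then
\[
 O(u,v)=\{w\in H(n,k)\mid u\cap v\subset w\subset u\cup v\}
\]
is an octahedral face. It consists of the opposite vertices $u,v$ and all their
common neighbors.

\begin{theorem}\label{th:rigid}
Let $2\le k\le n-2$, and let $\varphi$ be an isomorphism from the graph of
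$H=H(n,k)$ to the graph of a 0/1-polytope $Y$. Then $\varphi$ is the restriction
of a substitution in which at least $n-1$ variables occur. In particular, $Y$ is
affinely equivalent to $H$.
\end{theorem}

\begin{proof}
Call a nonempty set $F\subseteq H$ a \emph{cell} if $\varphi(F)$ is a face of
$Y$. The subgraph of $J(n,k)$ induced by a cell is the graph of a polytope.

\emph{Step 1. For every cell $F$, each edge of $\conv F$ is an edge of $H$.}
(By~\cite{GGMS}, this says that cells are sets of bases of matroids.)

Let $F$ be an inclusion-minimal counterexample, and let $uv$ be an edge of
$\conv F$ that is not an edge of $H$. No cell properly contained in $F$ contains
both $u$ and $v$, since it would be a counterexample too. Hence $\varphi(u)$ and
$\varphi(v)$ differ in every coordinate that is not constant on $\varphi(F)$.
For $w\in F\setminus\{u,v\}$, choose a coordinate in which $\varphi(w)$ differs
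from $\varphi(v)$. In it $\varphi(w)$ agrees with $\varphi(u)$. Fixing this
coordinate gives a cell $F_w\subset F$ that contains $u$ and $w$ but not $v$.

Let $E$ be a 2-face of $\conv F$ containing $uv$, and let $w\ne u,v$ be a vertex
of $E$. Then $E\cap F_w$ is a face of $\conv F_w$ with at most three vertices.
So $uw$ is an edge of $\conv F_w$, and by minimality it is an edge of $H$.
Symmetrically, $vw$ is an edge of $H$.

Since $F$ induces a connected graph, $F\ne\{u,v\}$, so such a 2-face exists. It
follows that $|u\cap v|=k-2$ and that every 2-face of $\conv F$ through $uv$ lies
in $O(u,v)$. The 2-faces through an edge affinely span a polytope, whence
$F\subseteq O(u,v)$. As $uv$ is an edge of $\conv F$, the set $F$ contains no
other pair of opposite vertices of this octahedron. Thus $F$ induces either a
path on three vertices or $K_4$ minus an edge. Neither is the graph of a
polytope, a contradiction.

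\emph{Step 2. Let $f\colon H\to\{0,1\}$ be a coordinate of $\varphi$. In each
octahedron $O=O(u,v)$, the three opposite pairs have the same sum of values of
$f$.}

We may assume that $f$ is not constant, so that $F_0=f^{-1}(0)$ and
$F_1=f^{-1}(1)$ are cells. If $F_i$ contained exactly one opposite pair of $O$,
then its face $F_i\cap O$ would be a simplex with this pair as an edge,
contrary to Step~1. So if the three sums are not equal, they are $1,0,0$ or
$1,2,2$. Complementing the coordinate and renaming the vertices, we may assume
that $F_1\cap O=\{u\}$.

The vertex $\varphi(v)$ does not maximize our coordinate on $Y$, so $v$ has a
neighbor $v'\in F_1$. The linear function $w\mapsto|w\cap v|$ equals $k-2$ at $u$
and $k-1$ at $v'$. Therefore $\conv F_1$ has an edge $uw$ with
$|w\cap v|\ge k-1$. By Step~1, $w$ is adjacent to $u$ in $H$. Thus $w$ is a
common neighbor of $u$ and $v$, and $w\in F_1\cap O$, a contradiction.

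\emph{Step 3. Each coordinate $f$ equals $0$, $1$, $x_i$ or $1-x_i$.}

For $i\ne j$ and a $(k-1)$-set $U\subseteq[n]\setminus\{i,j\}$, put
\[
 \delta_{ij}=f(U\cup\{i\})-f(U\cup\{j\}).
\]
By Step~2, this number does not change when one element of $U$ is exchanged.
Hence it does not depend on $U$. Taking $U$ disjoint from $\{i,j,l\}$ gives
$\delta_{ij}+\delta_{jl}=\delta_{il}$. So $\delta_{ij}=c_i-c_j$ for some numbers
$c_i$ with $\min c_i=0$, and $\delta_{ij}\in\{0,\pm1\}$ forces $c_i\in\{0,1\}$.
The function $f(x)-\sum c_ix_i$ takes equal values at adjacent vertices, so it is
constant.

If two of the $c_i$ were $0$ and two were $1$, then $f$ would take values
differing by $2$ on an octahedron with these four free coordinates. Hence at most
one $c_i$ is $1$, or at most one is $0$. Since $\sum x_i=k$ on $H$, the function
$f$ is a constant or a constant plus $\pm x_i$. As its values are $0$ and $1$,
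the claim follows.

We have shown that $\varphi$ extends to a substitution $\sigma$. If two variables
$x_i,x_j$ were absent from $\sigma$, the vertices $U\cup\{i\}$ and $U\cup\{j\}$
would have the same image. So at most one is absent, and $\sigma$ is injective on
the hyperplane $\aff H$.
\end{proof}

\begin{corollary}\label{cor:layer}
Let $2\le k\le n-2$ and $H(n,k)\leG q$ for a 0/1-polytope $q$. Then there is a
substitution $\sigma$ with $\sigma(H(n,k))\subseteq q$ such that one of the sets
\[
 Z^+=\{z\in\{0,1\}^n\mid |z|=k+1,\ z_n=0\},\quad
 Z^-=\{z\in\{0,1\}^n\mid |z|=k-1,\ z_n=1\}
\]
is mapped by $\sigma$ entirely outside $q$.
\end{corollary}

\begin{proof}
Write $H=H(n,k)$ and take $\sigma$ from Theorem~\ref{th:rigid}. Renumber the
variables so that $x_1,\dots,x_{n-1}$ occur in it. Let $h$ be an affine function
that is nonnegative on $q$ and vanishes there exactly on the face $\sigma(H)$.
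Then $h(\sigma(x))=\gamma\,(\sum x_i-k)$ for some $\gamma\in\R$.

Take $Z=Z^+$ if $\gamma\le0$, and $Z=Z^-$ otherwise. Suppose that $z\in Z$ and
$\sigma(z)\in q$. Since $h(\sigma(z))\le0$, we have $\sigma(z)=\sigma(x)$ for
some $x\in H$. So $x$ and $z$ agree in the first $n-1$ coordinates. But there $z$
has $k+1$ or $k-2$ ones, whereas $x$ has $k$ or $k-1$.
\end{proof}

\section{Exact covering polytopes and cubic subgraph polytopes}\label{sec:ec}

By definition $\DCP\subseteq\EC_2$. We first show that the restriction to four
ones in a row makes the family strictly simpler.

\begin{theorem}\label{th:dcp}
The polytope $H(5,2)\in\EC_2$ satisfies $H(5,2)\leG q$ for no $q\in\DCP$.
\end{theorem}

\begin{proof}
Otherwise take $\sigma$ from Corollary~\ref{cor:layer}. It turns each equation of
$q$ into an affine equation in at most four variables that holds on $H(5,2)$.
Every equation valid on $H(5,2)$ is a multiple of $x_1+\dots+x_5=2$, so the new
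equations are identities. Hence $\sigma(\{0,1\}^5)\subseteq q$. This is
impossible, since $Z^+$ and $Z^-$ are nonempty.
\end{proof}

\begin{theorem}\label{th:ec}
For each $k\ge2$, the family $\EC_k$ is affinely reduced to $\EC_{k+1}$, to
$\SAT_{k+1}$ and to $\EKP$. The families $\EC_3$ and $\CUB$ are equivalent.
\end{theorem}

\begin{proof}
Let $p=\{x\in\{0,1\}^d\mid Bx=k\mathbf1\}$. After deleting dependent equations,
$B$ has at most $d$ rows.

Appending a column of ones to $B$ and fixing the new variable at $1$ represents
$p$ as a face in $\EC_{k+1}$. Next, $p$ is a face of $\{x\mid Bx\le k\mathbf1\}$.
This set is defined by clauses with $k+1$ negated variables, one for each
$(k+1)$-subset of the support of a row. Finally, we use the classical aggregation
of equations: multiply the $i$th equation by $(d+k+1)^i$ and add. By uniqueness
of expansions in base $d+k+1$, the resulting equation has the same 0/1-solutions.

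To prove $\CUB\propto_A\EC_3$, consider for all nodes $v$ of $K_m$ the equations
\[
 \sum_{e\ni v}x_e+z_{v1}+z_{v2}+z_{v3}=3,\qquad
 y_v+z_{vi}+u_1+u_2=3\quad(i=1,2,3).
\]
On the face $u_1=u_2=1$ they say that $z_{vi}=1-y_v$ and $\sum_{e\ni v}x_e=3y_v$.
This face is affinely equivalent to the cubic subgraph polytope.

Conversely, let $k=3$. We build a graph with one node for each row of $B$. For a
column $j$ with $t$ ones, add a copy of $K_4$ in which one edge is subdivided $t$
times. Match the $t$ subdividing nodes to the $t$ rows that have a one in column
$j$. The subdivided copy is connected and all its nodes now have degree $3$.
Hence an edge set with degrees $0$ or $3$ contains all or none of the edges
incident with this copy. Record the choice by $x_j\in\{0,1\}$. The degree of row
node $i$ is then $(Bx)_i$.

Our graph has $m=O(d^2)$ nodes. In the cubic subgraph polytope of $K_m$, set the
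coordinates of all other edges to zero, and make the valid inequality
``degree $\le3$'' tight at each row node. The resulting face is affinely
equivalent to $p$.
\end{proof}

\section{Satisfiability, set covering and partial ordering polytopes}
\label{sec:sat}

Clearly $\SAT_k\subseteq\SAT_{k+1}$. Also $\SAT_k\propto_A\SAT$, because there
are only $O(d^k)$ different clauses with at most $k$ literals in $d$ variables.

Every set covering polytope is a satisfiability polytope, with one clause for
each row. Conversely, given a formula, introduce a coordinate for each literal.
Write each clause as a covering inequality and add the inequalities
$x_i+\bar x_i\ge1$. The face on which the latter are tight is affinely equivalent
to the polytope of the formula. Since every subset of $\{0,1\}^d$ is defined by
some formula, we obtain
\begin{equation}\label{eq:cov}
 \SAT\propto_A\COV'\propto_A\SAT,\qquad \TSP\propto_A\COV .
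\end{equation}

The next statement is essentially Fiorini's~\cite{Fio}. We include a proof that
displays the bound on the size.

\begin{theorem}\label{th:pop}
$\POP\propto_A\SAT_3\propto_A\POP$.
\end{theorem}

\begin{proof}
Antisymmetry and transitivity are expressed by clauses with at most three
literals, so $\POP\subseteq\SAT_3$.

For the converse, we may assume that there are $O(d^3)$ clauses in $d$ variables,
each involving three distinct variables. Indeed, short clauses can be padded with
two new variables, which are then fixed at $0$ by passing to a face. The ground
set consists of
\begin{itemize}
\item two elements $a_\lambda,b_\lambda$ for each literal $\lambda$;
\item a block $\{u,v\}$ for each variable $x_i$, with the pairs $(u,v)$ and
 $(v,u)$ labeled $x_i$ and $\bar x_i$;
\item a block $\{u,v,w\}$ for each clause
 $\lambda_1\vee\lambda_2\vee\lambda_3$, with the pairs $(u,v)$, $(v,w)$, $(u,w)$
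 labeled $\bar\lambda_1$, $\bar\lambda_2$, $\lambda_3$.
\end{itemize}
No label is repeated within a block.

For $x\in\{0,1\}^d$ we define a vector $y=y^x$. On a labeled pair it equals the
value of the label. On the other pairs of distinct elements of a block it equals
$0$, and by convention $y(w,w)=1$. Put $y(a_\lambda,b_\lambda)=\lambda(x)$, and
$y(a_\lambda,b_\mu)=1$ for $\lambda\ne\mu$. If $(u,v)$ is labeled $\lambda$ and
$w$ lies in its block, put
\[
 y(a_\lambda,w)=y(u,w),\qquad y(w,b_\lambda)=y(w,v).
\]
All remaining coordinates are $0$. The map $x\mapsto y^x$ is affine and
injective.

The relation $y^x$ is antisymmetric. It is transitive within all blocks exactly
when $x$ satisfies the formula, and in that case it is transitive everywhere.
Indeed, the chains $a_\lambda\to w\to w'$, $w\to w'\to b_\lambda$ and
$a_\lambda\to w\to b_\lambda$ are handled by transitivity in the block of $w$.
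The chains $a_\lambda\to w\to b_\mu$ with $\lambda\ne\mu$ impose no condition.

In the partial ordering polytope, fix all the coordinates of $y^x$ that do not
depend on $x$. They include $y(a_\lambda,u)=y(v,b_\lambda)=1$ whenever $(u,v)$ is
labeled $\lambda$. So on this face the inequalities
\[
 y(a_\lambda,w)\ge y(u,w),\qquad y(w,b_\lambda)\ge y(w,v),\qquad
 y(a_\lambda,b_\lambda)\ge y(u,v)
\]
are valid, and so is $y(u,v)+y(v,u)\le1$ for each block of a variable. Making all
of them tight leaves exactly the vectors $y^x$ with $x$ satisfying the formula.
\end{proof}

We now show that hypersimplices require many long clauses. After
Corollary~\ref{cor:layer}, the argument is the familiar lower bound for
conjunctive normal forms of the majority function.

\begin{theorem}\label{th:sat}
Let $k\ge2$, and let $q$ be the polytope of a formula in conjunctive normal form.
If $H(2k,k)\leG q$, then the formula has at least $\binom{2k-1}{k+1}$ clauses
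with more than $k$ literals.
\end{theorem}

\begin{proof}
Take $\sigma$ from Corollary~\ref{cor:layer}. Complementing all the variables
preserves $H(2k,k)$ and exchanges $Z^+$ with $Z^-$. So we may assume that
$\sigma(Z^+)\cap q=\varnothing$.

For $z\in Z^+$, choose a clause violated by $\sigma(z)$. The points
$x\in\{0,1\}^{2k}$ for which $\sigma(x)$ violates this clause form a subcube $C$.
The number of variables fixed in $C$ is at most the number of literals in the
clause. The subcube contains $z$ and no vector of weight $k$. Hence all $k+1$
ones of $z$ are fixed in $C$. Thus the clause has more than $k$ literals, and $z$
is the only vector of weight $k+1$ in $C$. Different points of $Z^+$ therefore
give different clauses, and $|Z^+|=\binom{2k-1}{k+1}$.
\end{proof}

Stable set polytopes are defined by clauses with two literals. So the case $k=2$
contains the theorem of~\cite{M16} that the octahedron is not a face of a stable
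set polytope.

\section{Knapsack polytopes}\label{sec:kp}

An equality knapsack polytope is a face of the corresponding inequality knapsack
polytope, so $\EKP\propto_A\KP$. All hypersimplices belong to $\EKP$, and we need
obstructions of another kind. The argument at a simple vertex in the next proof
is in the spirit of Kaibel and Wolff~\cite{KW}.

\begin{lemma}\label{lem:ball}
Let $2\le r<n$. Suppose that $X\subseteq\{0,1\}^n$ has more than $2^{n-1}$
elements and contains all vectors of weight at most $r$. If $X\leG q$ for a
0/1-polytope $q$, then there is a substitution $\sigma$ such that
$\sigma(\R^n)\subseteq\aff q$ and
\[
 x\in X\iff\sigma(x)\in q\qquad
 \text{for all }x\in\{0,1\}^n\text{ with }|x|\le r+1 .
\]
\end{lemma}

\begin{proof}
A vertex of $X$ of weight less than $r$ has all its $n$ neighbors in the cube
inside $X$. Hence these are its only neighbors in the graph of $X$.

Let $\varphi$ be an isomorphism from the graph of $X$ to the graph of a face $Y$
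of $q$. Complementing coordinates, we may assume that $\varphi(0)=0$. This vertex
has degree $n$, so $\dim Y\le n$. Since $Y$ has more than $2^{n-1}$ vertices,
$\dim Y=n$. Thus $0$ is a simple vertex of $Y$, and any two edges at it span a
2-face.

The vertices $y^i=\varphi(e_i)$ are pairwise nonadjacent, so these 2-faces are
parallelograms. Hence $y^i+y^j$ is a 0/1-vector for $i\ne j$, and the $y^i$ have
disjoint nonempty supports. Therefore $\sigma(x)=\sum x_iy^i$ is an injective
substitution with image $\aff Y$, and $Y=\sigma(X')$ for some
$X'\subseteq\{0,1\}^n$. Since $Y=q\cap\aff Y$, it remains to show that $X$ and
$X'$ agree in weights up to $r+1$.

The graph isomorphism $\psi=\sigma^{-1}\varphi\colon X\to X'$ fixes the vectors
of weight at most $1$. Suppose that it fixes all vectors of weight less than $t$,
where $2\le t\le r+1$. Let $|x|=t$ and $x_i=x_j=1$ with $i\ne j$. The vectors
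$u=x-e_i$, $v=x-e_j$ and $w=x-e_i-e_j$ lie in both $X$ and $X'$. In either
polytope, $u$ and $v$ are nonadjacent exactly when $x$ belongs to it. So
$x\in X$ if and only if $x\in X'$. If $t\le r$, then $w$ and $x$ are the only
common neighbors of $u,v$ in $X$, and both are common neighbors in $X'$. Hence
$\psi(x)=x$, and the induction continues.
\end{proof}

Consider the polytopes
\begin{align*}
 X_3&=\{x\in\{0,1\}^3\mid x_1+x_2+x_3\le2\}\in\KP,\\
 X_5&=\{x\in\{0,1\}^5\mid x_1+x_2+x_3\le2,\ x_3+x_4+x_5\le2\}\in\SAT_3 .
\end{align*}

\begin{theorem}\label{th:kp}
The relation $X_3\leG q$ holds for no $q\in\EKP$, and the relation $X_5\leG q$
holds for no $q\in\KP$.
\end{theorem}

\begin{proof}
The two polytopes have $7$ and $25$ vertices, so Lemma~\ref{lem:ball} applies to
both with $r=2$.

A polytope $q\in\EKP$ contains every 0/1-point of $\aff q$. In particular it
would contain $\sigma(1,1,1)$, although $(1,1,1)\notin X_3$.

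Now suppose that $X_5\leG q=\{y\mid a\cdot y\le b\}$. We use the standard
summability test for threshold functions~\cite{Mur}. In the identity
\[
 (1,1,1,0,0)+(0,0,1,1,1)=(1,0,1,1,0)+(0,1,1,0,1),
\]
the vectors on the right belong to $X_5$ and those on the left do not. By the
lemma, the affine function $a\cdot\sigma(x)$ exceeds $b$ at both vectors on the
left and is at most $b$ at both vectors on the right. This is impossible.
\end{proof}

\section{Traveling salesman polytopes}\label{sec:tsp}

Let $\ATSP_m$ be the asymmetric traveling salesman polytope on $m$ cities.
Karp's replacement of each city by a path on three nodes~\cite{Kar} represents
it as a face of the symmetric polytope on $3m$ cities. So it suffices to
construct reductions to the asymmetric version.

Maksimenko~\cite{M11} proved that the polytope of a formula in conjunctive
normal form is affinely equivalent to a face of $\ATSP_m$, with $m$ polynomial in
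the number of variables and the length of the formula. That is,
\begin{equation}\label{eq:sattsp}
 \SAT\propto_A\TSP .
\end{equation}
By Theorem~\ref{th:sat}, knapsack polytopes cannot be reduced to $\TSP$ through
$\SAT$, so they need a separate construction. Two of its ingredients are
classical: the bound on the weights of a threshold function~\cite{Mur}, and the
walk around a tree, which Cook and McKenzie~\cite{CM} used to express
connectivity by cycles of permutations.

\begin{theorem}\label{th:kptsp}
Every knapsack polytope $K\subseteq\{0,1\}^n$, $n\ge2$, satisfies
$K\leA\ATSP_m$ for some $m=O(n^3\log n)$.
\end{theorem}

\begin{proof}
\emph{The weights.} Let $K=\{x\mid a\cdot x\le b\}$. The system
\[
 \alpha\ge\mathbf1,\qquad \alpha\cdot x\le\beta\ \ (x\in K),\qquad
 \alpha\cdot x\ge\beta+1\ \ (x\in\{0,1\}^n\setminus K)
\]
has the solution $\alpha=(n+1)a+\mathbf1$, $\beta=(n+1)b+n$. Its solution set
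lies in the nonnegative orthant and so has a vertex. Multiply the vertex by the
absolute value of the determinant of a subsystem defining it. By Cramer's rule we
get an integer solution with entries at most $(n+1)!$. We may therefore assume
that $1\le a_i<2^\ell$ and $0\le b<2^\ell$, where $\ell=O(n\log n)$.

Put $c=2^\ell-1-b$. Let $a_{ij}$ and $c_j$ be the binary digits of $a_i$ and $c$
at the position $2^j$. Consider a register with values in $S=\{0,\dots,2n+1\}$.
For $j=0,\dots,\ell-1$ in turn, apply the $n$ \emph{addition steps}
\[
 s\mapsto(s+a_{ij}x_i)\bmod(2n+2),\qquad i=1,\dots,n,
\]
and then the step $s\mapsto\lfloor(s+c_j)/2\rfloor$. Denote these $L=\ell(n+1)$
maps of $S$ by $g_1,\dots,g_L$. If the register starts at $0$, it is at most $n$
at the beginning of each round, so no reduction modulo $2n+2$ occurs. The
register holds the carry of ordinary binary addition, and its final value is
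$\lfloor(c+a\cdot x)/2^\ell\rfloor$. This value is $0$ exactly when $x\in K$.

\emph{A graph.} Let $G_x$ have the nodes $(t,s)$, where $0\le t\le L$ and
$s\in S$. Draw an edge from $(t-1,s)$ to $(t,g_t(s))$ for all $t\ge1$ and all
$s$, and from $(L,s)$ to $(0,0)$ for all $s\ne0$. Exactly one edge leaves each
node other than $(L,0)$, so there is one edge fewer than there are nodes. No node
is isolated, since $g_L(0)=0$. If $x\in K$, the edges lead from every node to
$(L,0)$, and the undirected graph $G_x$ is a tree. If $x\notin K$, they lead from
$(0,0)$ back to $(0,0)$. Then $G_x$ has a cycle and hence is disconnected.

\emph{A permutation.} Give each node one \emph{port} for each edge end at it. An
addition step is a permutation of $S$, so each node $(t,s)$ produced by such a
step has exactly one incoming edge. The other edges do not depend on $x$. Thus we
can use one set $W$ of ports for all $x$, with $|W|=O(n^3\log n)$. Only the way
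in which the outgoing and incoming ports of an addition step are paired depends
on $x$.

Fix a permutation $\rho$ of $W$ whose cycles are the sets of ports of the nodes.
Let $\tau_x$ exchange the two ports of each edge, and put $\pi_x=\rho\tau_x$.
This permutation has no fixed points. If $G_x$ is a tree, multiply $\rho$ by the
transpositions of $\tau_x$ one at a time. Each of them merges two cycles, so
$\pi_x$ is a single cycle. If $G_x$ is disconnected, the ports of a component
form a nonempty proper invariant set. Consequently, $\pi_x$ is a tour on $W$ if
and only if $x\in K$.

\emph{A face.} View a permutation as a perfect matching between two copies of
$W$, the tails and the heads of its arcs. The ports of the steps involving $x_i$
are permuted among themselves by $\tau_x$, in a way that depends only on $x_i$.
Hence the matching of $\pi_x$ has the form
\[
 M(x)=M_0\cup M_1^{x_1}\cup\dots\cup M_n^{x_n},
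\]
where $M_0$ consists of the arcs that do not depend on $x$. The sets $M_0$ and
$M_i^0\cup M_i^1$, $i\in[n]$, are pairwise vertex-disjoint in the bipartite
graph. Each $M_i^0\cup M_i^1$ is a union of disjoint alternating cycles, and it
is nonempty because $a_i\ge1$.

Suppose that arcs $(u,v)\in M_i^0$ and $(u',v')\in M_i^1$ lie on different
alternating cycles. Add a new city $z$. Replace $(u,v)$ by $(u,z),(z,v)$ in
$M_i^0$, and replace $(u',v')$ by $(u',z),(z,v')$ in $M_i^1$. This merges the two
alternating cycles into one. For every $x$ it only inserts $z$ into an arc of the
permutation, so it does not affect whether the permutation is a tour.

After fewer than $|W|$ insertions, each $M_i^0\cup M_i^1$ is a single alternating
cycle. The perfect matchings contained in $M_0\cup\bigcup_i(M_i^0\cup M_i^1)$ are
then exactly the $M(x)$, $x\in\{0,1\}^n$. Setting the coordinates of all other
arcs to zero defines a face of $\ATSP_m$, $m\le2|W|$, with the vertices $M(x)$,
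$x\in K$. The characteristic vector of $M(x)$ is an injective affine function of
$x$.
\end{proof}

The last separation adapts the counting argument of~\cite{BS,M16} to graphs.

\begin{theorem}\label{th:count}
For each odd $n\ge5$ there is a polytope $p\in\COV$ with $n$ coordinates such
that every $q\in\TSP$ with $p\leG q$ has $\Omega\bigl(2^n/(\sqrt n\log n)\bigr)$
coordinates.
\end{theorem}

\begin{proof}
Let $n=2r+1$. For a nonempty set $A$ of vectors of weight $r+1$, put
\[
 X(A)=A\cup\{x\in\{0,1\}^n\mid |x|\le r\}.
\]
This set is closed under replacing ones by zeros. Hence $x\in X(A)$ if and only
if $z\cdot(\mathbf1-x)\ge1$ for all 0/1-vectors $z\notin X(A)$. So the map
$x\mapsto\mathbf1-x$ takes $X(A)$ to a set covering polytope.

If $X(A)\leG q$, then by Lemma~\ref{lem:ball} the set $A$ is determined by $q$
and a substitution. For each $j$ there is at most one $q\in\TSP$ with $j$
coordinates, and there are $(2n+2)^j$ substitutions into $\R^j$. So if at most
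$N$ coordinates suffice for every $A$, then
\[
 2^{\binom n{r+1}}-1\le(2n+2)^{N+1},
\]
which gives the bound.
\end{proof}

\section{Resume}\label{sec:res}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The three equivalences are Theorem~\ref{th:ec}, Theorem~\ref{th:pop}
and~\eqref{eq:cov}. Every arrow in~\eqref{eq:diagram} is an affine reduction. This
follows from \eqref{eq:old}, \eqref{eq:cov}, \eqref{eq:sattsp},
Theorems~\ref{th:ec} and~\ref{th:kptsp}, and the opening remarks of
Sections~\ref{sec:ec}--\ref{sec:kp}. Hence condition (1) implies (2), and we
already know that (2) implies (3).

Suppose that there is no path from $P$ to $Q$. Inspection of the diagram shows
that $P$ equals, or is reached by a path from, a family $P_0$ listed against $Q$
below.
\[
\begin{array}{l|l|l|l}
 Q&P_0&\text{obstruction in }P_0&\text{reason}\\ \hline
 \BQP&\SSP&\{0,1\}^2&\text{graphs in $\BQP$ are complete~\cite{Pad}}\\
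 \SSP&\DCP&H(4,2)&\text{Theorem~\ref{th:sat}}\\
 \DCP&\EC_2&H(5,2)&\text{Theorem~\ref{th:dcp}}\\
 \SAT_k,\ \EC_{k-1}\ (k\ge3)&\EC_k&H(2k,k)&\text{Theorem~\ref{th:sat}}\\
 \EKP&\KP&X_3&\text{Theorem~\ref{th:kp}}\\
 \KP,\ \EKP,\ \EC_k&\SAT_3&X_5&\text{Theorem~\ref{th:kp}}\\ \hline
 \SAT&\EKP&H(2k,k),\ k\to\infty&\text{Theorem~\ref{th:sat}}\\
 \TSP&\COV&\mathbf1-X(A)&\text{Theorem~\ref{th:count}}
\end{array}
\]
Where a row names several families $Q$, the later ones are affinely reduced to
the first, so the same obstruction applies to them. In the first six rows, the
graph of the obstruction is not the graph of any face in $Q$. In the last two
rows, the required size is exponential. In all cases $P_0\not\propto_G Q$. Since
$P_0\propto_A P$, we get $P\not\propto_G Q$, so (3) implies (1). Moreover, each
obstruction is affinely equivalent to a face of a member of $P$, which proves the
last assertion.
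\end{proof}

This answers the question of~\cite{M16}. Among the seven families
\[
 \DCP,\quad\CUB,\quad\SAT_3,\quad\POP,\quad\KP,\quad\COV,\quad\TSP,
\]
the only equivalent pair is $\SAT_3,\POP$. The same is true with $\COV'$ in place
of $\COV$. We note three further consequences.
\begin{enumerate}
\item The double covering polytopes are not the largest common part of the other
 six families. The strictly richer family $\EC_2$ is reduced to all of them.
\item Cubic subgraph polytopes are reduced to knapsack polytopes and to
 $\SAT_4$, but are incomparable with $\SAT_3$. Knapsack polytopes are
 incomparable with every $\SAT_k$, $k\ge3$, and with $\COV'$.
\item If the rows of a set covering problem are counted in its size, traveling
 salesman polytopes lie strictly above all the other families considered here.
 If only coordinates are counted, set covering polytopes lie strictly above
 them.
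\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS} L.~J. Billera and A.~Sarangarajan, \emph{All 0-1 polytopes are
traveling salesman polytopes}, Combinatorica \textbf{16} (1996), 175--188.

\bibitem{CM} S.~A. Cook and P.~McKenzie, \emph{Problems complete for
deterministic logarithmic space}, J. Algorithms \textbf{8} (1987), 385--394.

\bibitem{Fio} S.~Fiorini, \emph{A combinatorial study of partial order
polytopes}, European J. Combin. \textbf{24} (2003), 149--159.

\bibitem{GGMS} I.~M. Gelfand, R.~M. Goresky, R.~D. MacPherson and
V.~V. Serganova, \emph{Combinatorial geometries, convex polyhedra, and Schubert
cells}, Adv. Math. \textbf{63} (1987), 301--316.

\bibitem{KW} V.~Kaibel and M.~Wolff, \emph{Simple 0/1-polytopes}, European J.
Combin. \textbf{21} (2000), 139--144.

\bibitem{Kar} R.~M. Karp, \emph{Reducibility among combinatorial problems},
Complexity of Computer Computations, Plenum, 1972, 85--103.

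\bibitem{M11} A.~N. Maksimenko, \emph{SAT polytopes are faces of polytopes of the
traveling salesman problem}, Diskretn. Anal. Issled. Oper. \textbf{18} (2011),
no.~3, 76--83.

\bibitem{M14} A.~N. Maksimenko, \emph{The common face of some 0/1-polytopes with
NP-complete nonadjacency relation}, J. Math. Sci. \textbf{203} (2014), 823--832.

\bibitem{M16} A.~N. Maksimenko, \emph{A special role of Boolean quadratic
polytopes among other combinatorial polytopes}, arXiv:1408.0948; Model. Anal.
Inform. Sist. \textbf{23} (2016), no.~1, 23--40.

\bibitem{M17} A.~N. Maksimenko, \emph{On a family of 0/1-polytopes with an
NP-complete criterion for vertex nonadjacency relation}, Diskr. Mat. \textbf{29}
(2017), no.~2, 29--39; arXiv:1703.02361.

\bibitem{Mat} T.~Matsui, \emph{NP-completeness of non-adjacency relations on some
0-1 polytopes}, Lecture Notes in Operations Research \textbf{1} (1995), 249--258.

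\bibitem{Mur} S.~Muroga, \emph{Threshold Logic and Its Applications}, Wiley,
1971.

\bibitem{Pad} M.~Padberg, \emph{The Boolean quadric polytope: some
characteristics, facets and relatives}, Math. Program. \textbf{45} (1989),
139--172.

\bibitem{Pap} C.~H. Papadimitriou, \emph{The adjacency relation on the traveling
salesman polytope is NP-complete}, Math. Program. \textbf{14} (1978), 312--324.

\bibitem{PS} G.~Pineda-Villavicencio and B.~Schr\"oter, \emph{Reconstructibility
of matroid polytopes}, arXiv:2010.10227.

\bibitem{Zie} G.~M. Ziegler, \emph{Lectures on 0/1-polytopes}, Polytopes:
Combinatorics and Computation, DMV Seminar 29, Birkh\"auser, 2000, 1--41.

\end{thebibliography}

\end{document}
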